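\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ten}{\otimes}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rII}{\mathrm{II}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\allowdisplaybreaks

\begin{document}

\title{Strong Converse Exponents of Adversarial Hypothesis Testing for Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
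\maketitle

\begin{abstract}
In adversarial hypothesis testing, Bob has to tell two quantum channels apart while Alice chooses the input against him. Hayashi, Cheng and Gao showed that, for general inputs, informing Bob of Alice's choice does not change the Stein exponent. We determine the exact strong converse exponents of the informed and the non-informed problem, for every pair of finite-dimensional channels and every rate, and find that they can differ. The informed exponent always lies between one half of the non-informed exponent and the non-informed exponent itself, and both extremes occur. Each exponent has a single-copy formula, which is a convex optimization over functions of one output state, and a regularized formula in terms of sandwiched R\'enyi divergences. Alice attains both exponents with mixtures of i.i.d.\ inputs. If all outputs of the alternative channel have full rank, the formulas give the optimal success probabilities up to polynomial factors. At every rate where the non-informed exponent is differentiable, we give a necessary and sufficient condition for the two exponents to agree.
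\end{abstract}

\section{Introduction}

A test $0\le T\le I$ between a null hypothesis $\rho^{\ten n}$ and an alternative $\sigma^{\ten n}$ has success probability $\tr(T\rho^{\ten n})$ and type II error $\tr(T\sigma^{\ten n})$. Suppose that the type II error must be at most $e^{-nr}$. By Stein's lemma \cite{HP91,ON00}, the best success probability tends to one for $r<D(\rho\|\sigma)$ and to zero for $r>D(\rho\|\sigma)$. Its exponential rate of decay is the \emph{strong converse exponent}. Mosonyi and Ogawa \cite{MO15} identified it as the Hoeffding anti-divergence
\begin{align}\label{eq:anti}
H_r^*(\rho\|\sigma):=\sup_{\alpha\ge1}\frac{\alpha-1}{\alpha}\big(r-\tD_\alpha(\rho\|\sigma)\big),
\end{align}
where $\tD_\alpha$ is the sandwiched R\'enyi divergence. In every supremum of this form, the term $\alpha=1$ is read as $0$.

We study this exponent for two channels $\N_1$ (null) and $\N_2$ (alternative) between finite-dimensional systems. An adversarial sender, Alice, feeds an arbitrary state $R$ into $n$ uses of the unknown channel, and the receiver, Bob, tests the output. Following Hayashi, Cheng and Gao \cite{HCG}, we distinguish two settings.

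\underline{\textbf{Setting I}: Bob is informed.} He knows the density operator $R$ and may adapt his test to it.

\underline{\textbf{Setting II}: Bob is not informed.} One test has to work for all inputs.

Fang, Fawzi and Fawzi \cite{FFF} proved that the Stein exponent of Setting II is
\begin{align*}
D^{\inf,\infty}(\N_1\|\N_2):=\lim_{n\to\infty}\frac1n\inf_{R,S}D\big(\N_1^{\ten n}(R)\|\N_2^{\ten n}(S)\big).
\end{align*}
The main theorem of \cite{HCG} states that Setting I has the same Stein exponent. Fang, Cao, Cheng, Gao and Hayashi \cite{FCCGH} extended this equality to games in which Bob also controls an input. Less is known above the Stein exponent. For Setting II, Fang and Hayashi \cite{FH} gave a lower bound on the strong converse exponent. They proved a matching upper bound when the null hypothesis is a single state, under additional assumptions; see also the partial results in \cite{BRT}. We know of no earlier determination of the exponent in Setting I.

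Our first result gives the strong converse exponents $E^{\rI}(r)$ and $E^{\rII}(r)$ of the two settings for all channels and rates (Theorem~\ref{thm:single}):
\begin{align}
E^{\rI}(r)&=\inf_{h}\max_{\rho}\Big\{-\log h(\N_1(\rho))+\big[r+\log h(\N_2(\rho))\big]_+\Big\},\label{eq:EI}\\
E^{\rII}(r)&=\inf_{h}\max_{\rho,\sigma}\Big\{-\log h(\N_1(\rho))+\big[r+\log h(\N_2(\sigma))\big]_+\Big\}.\label{eq:EII}
\end{align}
Here $[t]_+=\max\{t,0\}$, the states $\rho,\sigma$ are inputs to one channel use, and $h$ ranges over an explicit, infinite-dimensional class of functions of one output state. The theorem also shows that mixtures of i.i.d.\ inputs give Alice the same exponents as entangled inputs. The post-selection technique \cite{CKR} does not yield this, since it bounds probabilities from above, whereas we need a lower bound on an exponentially small probability for every input. We use the Ohsawa--Takegoshi extension theorem \cite{OT} instead.

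Our second result expresses both exponents through R\'enyi divergences (Theorem~\ref{thm:renyi}). In Setting II, the lower bound of \cite{FH} is tight for all channels. In Setting I, the analogous expression with a common input is false in general. The correct formula optimizes over ensembles of inputs, each member of which has its own R\'enyi order.

These formulas show how far the equivalence found in \cite{HCG} extends. Both exponents vanish exactly for $r\le D^{\inf,\infty}(\N_1\|\N_2)$, and (Theorem~\ref{thm:compare})
\begin{align}\label{eq:two}
\tfrac12E^{\rII}(r)\le E^{\rI}(r)\le E^{\rII}(r).
\end{align}
Both bounds are attained. Thus information that has no effect on the Stein exponent can, on the exponential scale, raise Bob's success probability to its square root. Wherever $E^{\rII}$ is differentiable, we also characterize when the information helps. Table~\ref{table:summary} summarizes the results.

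\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
General inputs & \textbf{Setting I} (informed) & \textbf{Setting II} (non-informed)\\
\midrule
Stein exponent \cite{FFF,HCG} & $D^{\inf,\infty}(\N_1\|\N_2)$ & $D^{\inf,\infty}(\N_1\|\N_2)$\\[2pt]
Strong converse exponent, single-copy form (Theorem~\ref{thm:single}) & \eqref{eq:EI} & \eqref{eq:EII}\\[2pt]
Strong converse exponent, R\'enyi form (Theorem~\ref{thm:renyi}) & $\lim_n\frac1n\chi_n(r)$ & $\sup_{\alpha\ge1}\frac{\alpha-1}{\alpha}(r-\tD_\alpha^{\inf,\infty})$\\[2pt]
Its value in Example~\ref{ex:shift} & $r/2$ & $r$\\
\bottomrule
\end{tabular}
\caption{\textnormal{Exponents for quantum-quantum (QQ) channels. The quantities $\tD_\alpha^{\inf,\infty}$ and $\chi_n$ are defined in \eqref{eq:reg} and \eqref{eq:chi}.}}
\label{table:summary}
\end{table}

Section~\ref{sec:QQ} states and proves the results for QQ channels. Section~\ref{sec:CQ} applies them to classical-quantum (CQ) channels. Section~\ref{sec:disc} returns to the Stein regime and lists what remains open.

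\section{Strong Converse Exponents for QQ Channels}\label{sec:QQ}

\subsection{Preliminaries and Results}

Let $\N_1,\N_2:\mathcal B(\cH_A)\to\mathcal B(\cH_B)$ be quantum channels, where $\cH_A$ and $\cH_B$ have finite dimensions $d_A$ and $d_B$. Logarithms are natural. We write $\N_i^n$ for $\N_i^{\ten n}$ and $\N_i^{n*}$ for its adjoint. The letters $\rho,\sigma$ denote single-copy inputs when they are arguments of a channel, $R,S$ denote $n$-copy inputs, and $T$ denotes a test. ``Invariant'' means invariant under permutations of the copies.

For $r\ge0$, Bob's optimal success probabilities are
\begin{align*}
P_n^{\rI}(r)&:=\inf_R\max_T\big\{\tr(T\N_1^n(R)) : \tr(T\N_2^n(R))\le e^{-nr}\big\},\\
P_n^{\rII}(r)&:=\max_T\big\{\min_R\tr(T\N_1^n(R)) : \max_S\tr(T\N_2^n(S))\le e^{-nr}\big\}.
\end{align*}
Define $\bar P_n^{\rI}(r)$ and $\bar P_n^{\rII}(r)$ in the same way, with $R$ and $S$ restricted to the convex hull of the states $\rho^{\ten n}$. By linearity, $\bar P_n^{\rII}$ is also the value for i.i.d.\ inputs. For $X\in\{\rI,\rII\}$ we have $e^{-nr}\le P_n^X\le\bar P_n^X$. The strong converse exponents are
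\[
E^X(r):=\lim_{n\to\infty}-\frac1n\log P_n^X(r).
\]
The existence of these limits is part of Theorem~\ref{thm:single}.

A function $\mathbb C^d\to[-\infty,\infty)$ is \emph{plurisubharmonic} if it is upper semicontinuous and satisfies the sub-mean value inequality on every complex line. The logarithm of the Euclidean norm of a holomorphic map is plurisubharmonic, and so is the maximum of two plurisubharmonic functions. Let $\cG$ be the set of continuous functions $h:\mathcal B(\cH_B)_+\to[0,\infty)$ such that
\begin{itemize}
\item[(G1)] $h(t\omega)=t\,h(\omega)$ for $t\ge0$, and $0<h(\omega)\le\tr\omega$ for $\omega\ne0$;
\item[(G2)] $h(\omega)\le h(\omega')$ whenever $\omega\le\omega'$;
\item[(G3)] $Z\mapsto\log h(ZZ^*)$ is plurisubharmonic on the complex matrices of size $d_B\times d_A^2d_B$.
\end{itemize}
One may think of $h(\omega)$ as the acceptance probability per copy of $\omega$. Put
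\[
J_r(h;\rho,\sigma):=-\log h(\N_1(\rho))+\big[r+\log h(\N_2(\sigma))\big]_+ .
\]
The functions $\log h$, $h\in\cG$, form a convex set, and $J_r$ is convex in $\log h$.

\begin{theorem}[Single-copy formulas]\label{thm:single}
For any two channels and any $r\ge0$, the exponents exist and
\[
E^{\rI}(r)=\inf_{h\in\cG}\max_\rho J_r(h;\rho,\rho),\qquad
E^{\rII}(r)=\inf_{h\in\cG}\max_{\rho,\sigma}J_r(h;\rho,\sigma).
\]
Moreover, for $X\in\{\rI,\rII\}$,
\begin{align}\label{eq:finite}
e^{-nE^X(r)-o(n)}\le P_n^X(r)\le\bar P_n^X(r)\le 2e^{-nE^X(r)}.
\end{align}
If there is $\mu>0$ with $\N_2(\rho)\ge\mu I$ for all states $\rho$, then $o(n)$ can be replaced by $c\log(n+1)$, where $c$ depends only on $d_A$, $d_B$ and $\mu$.
\end{theorem}

For the R\'enyi formulas, we parametrize the order $\alpha>1$ by $u=(\alpha-1)/\alpha\in(0,1)$. For $\rho\ge0$ and a state $\sigma$, let
\[
\|\rho\|_{u,\sigma}:=\|\sigma^{-u/2}\rho\,\sigma^{-u/2}\|_\alpha
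\]
if $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and let it be $+\infty$ otherwise. Set $\|\rho\|_{0,\sigma}:=\tr\rho$. For states, $\tD_\alpha(\rho\|\sigma)=u^{-1}\log\|\rho\|_{u,\sigma}$. This divergence is additive, satisfies data processing, and decreases to $D$ as $\alpha\downarrow1$ (see, e.g., \cite{MO15}). Data processing under a binary measurement gives
\begin{align}\label{eq:dp}
\tr(T\sigma)\le\beta\quad\Longrightarrow\quad\tr(T\rho)\le\beta^u\|\rho\|_{u,\sigma}\qquad(\beta>0,\ 0\le u<1).
\end{align}
The R\'enyi versions of the two regularized divergences in \cite{HCG} are
\begin{align}\label{eq:reg}
\tD_\alpha^{\infty}:=\lim_{n\to\infty}\frac1n\inf_R\tD_\alpha(\N_1^n(R)\|\N_2^n(R)),\qquad
\tD_\alpha^{\inf,\infty}:=\lim_{n\to\infty}\frac1n\inf_{R,S}\tD_\alpha(\N_1^n(R)\|\N_2^n(S)).
\end{align}
Both sequences of infima are subadditive and, by data processing, nondecreasing. Hence the limits exist in $[0,\infty]$ and equal the infima over $n$. Finally, let
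\begin{align}\label{eq:chi}
\chi_n(r):=\sup_{\{p_j,R_j\}}\Big\{-\log\sum_jp_j\exp\big(-H^*_{nr}(\N_1^n(R_j)\|\N_2^n(\bar R))\big)\Big\},\qquad\bar R=\sum_jp_jR_j,
\end{align}
where the supremum is over finite ensembles of input states.

\begin{theorem}[R\'enyi formulas]\label{thm:renyi}
For any two channels and any $r\ge0$,
\[
E^{\rI}(r)=\lim_{n\to\infty}\frac1n\chi_n(r),\qquad
E^{\rII}(r)=\sup_{\alpha\ge1}\frac{\alpha-1}{\alpha}\big(r-\tD_\alpha^{\inf,\infty}\big).
\]
\end{theorem}

In particular, $E^{\rII}$ is convex, nondecreasing and $1$-Lipschitz, and $E^{\rII}(0)=0$. It is therefore differentiable at all but countably many rates. Ensembles with one member show that
\begin{align}\label{eq:naive}
\underline E(r):=\sup_{\alpha\ge1}\frac{\alpha-1}{\alpha}\big(r-\tD_\alpha^\infty\big)\le E^{\rI}(r).
\end{align}
This inequality can be strict. Even so, $\underline E$ detects whether Bob's information has any value.

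\begin{theorem}[The value of being informed]\label{thm:compare}
For any two channels, the following hold.
\begin{itemize}
\item[(i)] For every $r\ge0$,
\[
E^{\rII}\big(r-E^{\rI}(r)\big)\le E^{\rI}(r)\le E^{\rII}(r)\le2E^{\rI}(r).
\]
Each exponent is positive if and only if $r>D^{\inf,\infty}(\N_1\|\N_2)$.
\item[(ii)] If $E^{\rII}$ is differentiable at $r>0$, then $E^{\rI}(r)=E^{\rII}(r)$ if and only if $\underline E(r)=E^{\rII}(r)$.
\end{itemize}
\end{theorem}

If either channel has constant output, then \eqref{eq:EI} and \eqref{eq:EII} coincide, so the upper bound in \eqref{eq:two} is attained. The next two examples attain the lower bound.

\begin{exam}\label{ex:qubit}
Write $\rho_{xx}=\langle x|\rho|x\rangle$, and take the qubit channels used as an example in \cite{HCG}:
\[
\N_1(\rho)=\rho_{00}\ketbra0+\tfrac12\rho_{11}I,\qquad\N_2(\rho)=\tfrac12\rho_{00}I+\rho_{11}\ketbra1 .
\]
Then
\[
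E^{\rI}(r)=\max\{r/2,\ r-\log2\},\qquad E^{\rII}(r)=r .
\]
The second value follows from $\N_1(\ketbra1)=\N_2(\ketbra0)$. Theorem~\ref{thm:compare} then gives $E^{\rI}(r)\ge r/2$. The input $\ketbra0^{\ten n}$ gives $E^{\rI}(r)\ge r-\log2$, because $\N_1(\ketbra0)\le2\N_2(\ketbra0)$. For the upper bound, let $\frac12<t\le1$ and $h(\omega)=\omega_{00}+(2t-1)\omega_{11}$, which belongs to $\cG$. Since $2t-1\le t^2$,
\[
h(\N_1(\rho))=\rho_{00}+t\rho_{11}\ge t,\qquad h(\N_2(\rho))\le t\,h(\N_1(\rho)).
\]
Hence $E^{\rI}(r)\le\max\{-\log t,\ r+\log t\}$, and we optimize over $t$.

For fixed $r>0$, the strict gap persists for all nearby pairs of channels. Indeed, $\max_\rho J_r(h;\rho,\rho)$ is continuous in the channels. Also, $E^{\rII}(r)\ge r-\log s$ whenever $\N_1(\ketbra1)\le s\,\N_2(\ketbra0)$, and for nearby channels this holds with $s$ close to $1$.
\end{exam}

\begin{exam}\label{ex:shift}
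Let $\cH_A=\mathbb C^2$, $\cH_B=\mathbb C^3$, and
\[
\N_1(\rho)=\rho_{00}\ketbra0+\rho_{11}\ketbra1,\qquad\N_2(\rho)=\rho_{00}\ketbra1+\rho_{11}\ketbra2 .
\]
Again $E^{\rII}(r)=r$. The function $h(\omega)=\omega_{00}+e^{-r/2}\omega_{11}+e^{-r}\omega_{22}$ and Theorem~\ref{thm:compare} show that $E^{\rI}(r)=r/2$ for all $r$.

Given an input $R$, choose a string $\vec x\in\{0,1\}^n$ of least digit sum with $\langle\vec x|R|\vec x\rangle>0$. It has positive probability under $\N_1^n(R)$. It has probability zero under $\N_2^n(R)$, since $\N_2$ raises every digit by one. Thus $\tD_\alpha^\infty=\infty$ and $\underline E=0$, so $\underline E(r)<E^{\rI}(r)<E^{\rII}(r)$ for all $r>0$.
\end{exam}

\subsection{Proof of Theorem~\ref{thm:single}: single-copy formulas}

We need the following case of the Ohsawa--Takegoshi theorem. It is proved in \cite{OT} for hyperplanes, and the statement for subspaces follows by iteration. Integrals are taken over unit balls with the uniform probability measure.

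\begin{lemma}[\cite{OT}]\label{lem:OT}
Let $\cV'$ be a nonzero linear subspace of a finite-dimensional complex Hilbert space $\cV$, and let $\varphi$ be plurisubharmonic on the open unit ball of $\cV$. Every holomorphic function $p$ on the unit ball of $\cV'$ with $\int_{\cV'}|p|^2e^{-\varphi}<\infty$ has a holomorphic extension $\tilde p$ to the unit ball of $\cV$ such that
\[
\int_{\cV}|\tilde p|^2e^{-\varphi}\le c_0\int_{\cV'}|p|^2e^{-\varphi}.
\]
The constant $c_0\ge1$ depends only on $\dim\cV$.
\end{lemma}

The next lemma turns scalar inequalities for $h$ on one copy into operator inequalities on $n$ copies. The test is a weighted Bergman kernel. We estimate it from below by extension and from above by the sub-mean value inequality, as in Demailly's approximation of plurisubharmonic functions \cite{Dem}.

\begin{lemma}\label{lem:lift}
For every $h\in\cG$ there are tests $T_n$ on $\cH_B^{\ten n}$ and numbers $1\le\gamma_n=e^{o(n)}$ such that, for all $t>0$:
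\begin{itemize}
\item[(a)] if $h(\N_1(\rho))\ge t$ for all states $\rho$, then $\N_1^{n*}(T_n)\ge\gamma_n^{-1}t^nI$;
\item[(b)] if $h(\N_2(\rho))\le t$ for all states $\rho$, then $\N_2^{n*}(T_n)\le\gamma_nt^nI$;
\item[(c)] if $h(\N_2(\rho))\le t\,h(\N_1(\rho))$ for all states $\rho$, then $\N_2^{n*}(T_n)\le\gamma_n^2t^n\N_1^{n*}(T_n)$.
\end{itemize}
If $\N_2(\rho)\ge\mu I>0$ for all states $\rho$, then $\gamma_n^2\le(n+1)^c$, where $c$ depends only on $d_A,d_B,\mu$ and not on $h$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the test.} Let $\cK=\cH_A\ten\cH_{A'}$ with $\cH_{A'}\cong\cH_A$, and let $\cL=\cH_B\ten\cH_C$ with $\dim\cH_C=d_A^2d_B$. Take Stinespring isometries of $\N_1,\N_2$ with an environment of dimension $d_Ad_B$, and tensor them with $I_{A'}$. This gives isometries $V_1,V_2:\cK\to\cL$. For $x\in\cK$ and $z\in\cL$, put $\rho_x=\tr_{A'}\ketbra x$ and $\omega_z=\tr_C\ketbra z$. Define
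\[
f(z):=h(\omega_z),\qquad f_i(x):=f(V_ix)=h(\N_i(\rho_x)).
\]
Since $\omega_z=ZZ^*$ for the coefficient matrix $Z$ of $z$, the function $\log f$ is plurisubharmonic by (G3).

Let $g$ be a continuous function on $\cV\in\{\cK,\cL\}$ that is positive away from $0$ and satisfies $g(sz)=|s|^2g(z)$ for $s\in\mathbb C$. Define a positive definite operator on the symmetric subspace $\Sym^n\cV$ by
\[
\Gamma[g]:=\nu_\cV\int_\cV\ketbra{z^{\ten n}}\,g(z)^{-n}\,dz,\qquad\nu_\cV:=\dim\Sym^n\cV .
\]
Schur's lemma gives $\Gamma[\|\cdot\|^2]=I$. Since inversion reverses the operator order,
\begin{align}\label{eq:order}
g\le t\,g'\quad\Longrightarrow\quad\Gamma[g]^{-1}\le t^n\,\Gamma[g']^{-1}.
\end{align}
In particular, $0\le\Gamma[f]^{-1}\le I$ by (G1).

Schur--Weyl duality gives
\[
\cH_B^{\ten n}\cong\bigoplus_\lambda\mathcal U^B_\lambda\ten\mathcal S_\lambda,\qquad
\Sym^n\cL\cong\bigoplus_\lambda\mathcal U_\lambda^B\ten\mathcal U_\lambda^C .
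\]
Here the $\mathcal S_\lambda$ carry the permutation group, and the $\mathcal U^C_\lambda$ are pairwise inequivalent irreducible representations of the unitary group of $\cH_C$. The function $f$ is unchanged by that unitary group, so $\Gamma[f]^{-1}=\bigoplus_\lambda T_\lambda\ten I$ with $0\le T_\lambda\le I$. Set $T_n:=\bigoplus_\lambda T_\lambda\ten I_{\mathcal S_\lambda}$. This is an invariant test, and $T_n\ten I_C^{\ten n}$ restricts to $\Gamma[f]^{-1}$ on $\Sym^n\cL$.

Let $\hat V_i:\Sym^n\cK\to\Sym^n\cL$ be the restriction of $V_i^{\ten n}$. The canonical purification $\Psi$ of an invariant state $R$ lies in $\Sym^n\cK$, and
\begin{align}\label{eq:purify}
\tr\big(R\,\N_i^{n*}(T_n)\big)=\langle\Psi|\hat V_i^*\Gamma[f]^{-1}\hat V_i|\Psi\rangle .
\end{align}
An inequality between invariant Hermitian operators can be checked on invariant states, by averaging over permutations. Hence (a), (b) and (c) follow from \eqref{eq:order}, \eqref{eq:purify} and the two estimates
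\begin{align}\label{eq:key}
\hat V_1^*\Gamma[f]^{-1}\hat V_1\ge\gamma_n^{-1}\Gamma[f_1]^{-1},\qquad
\hat V_2^*\Gamma[f]^{-1}\hat V_2\le\gamma_n\Gamma[f_2]^{-1},
\end{align}
which we now prove.

\textbf{Step 2: extension.} Fix $0\ne\Psi\in\Sym^n\cK$. Put $\xi=\Gamma[f_1]^{-1}\Psi$ and
\[
s:=\langle\Psi|\Gamma[f_1]^{-1}|\Psi\rangle=\langle\xi|\Psi\rangle=\langle\xi|\Gamma[f_1]|\xi\rangle .
\]
Apply Lemma~\ref{lem:OT} to $V_1\cK\subseteq\cL$, the weight $\varphi=n\log f$, and the polynomial $p(V_1x)=\langle\xi|x^{\ten n}\rangle$. Replace the extension $\tilde p$ by its homogeneous part of degree $n$,
\[
z\mapsto\frac1{2\pi}\int_0^{2\pi}e^{-in\phi}\,\tilde p(e^{i\phi}z)\,d\phi .
\]
This polynomial still extends $p$. Its weighted norm is no larger, because $f(e^{i\phi}z)=f(z)$. Write it as $\langle\eta|z^{\ten n}\rangle$ with $\eta\in\Sym^n\cL$. Then $\hat V_1^*\eta=\xi$ and $\langle\eta|\Gamma[f]|\eta\rangle\le c_0\nu_\cL s$. By the Cauchy--Schwarz inequality,
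\[
s^2=|\langle\eta|\hat V_1\Psi\rangle|^2\le c_0\nu_\cL\,s\,\langle\Psi|\hat V_1^*\Gamma[f]^{-1}\hat V_1|\Psi\rangle .
\]
So the first estimate in \eqref{eq:key} holds whenever $\gamma_n\ge c_0\nu_\cL$.

\textbf{Step 3: restriction.} Let $d=\dim\cL$ and
\[
\kappa_n:=\max\Big\{\frac{f(z)}{f(z_0)}:\ z_0\in V_2\cK,\ \|z_0\|=\frac12,\ z\in\cL,\ \|z-z_0\|\le\frac1{2n}\Big\}.
\]
The function $f$ is uniformly continuous on the closed unit ball and positive on the sphere of radius $\frac12$. Hence $\kappa_n\to1$.

Let $\eta\in\Sym^n\cL$ and $p(z)=\langle\eta|z^{\ten n}\rangle$. The ball of radius $1/(2n)$ around $z_0$ lies in the unit ball and has measure $(2n)^{-2d}$. The sub-mean value inequality for $|p|^2$ on this ball gives
\[
|p(z_0)|^2f(z_0)^{-n}\le(2n)^{2d}\kappa_n^n\int_\cL|p|^2f^{-n}.
\]
The left side is unchanged by rescaling $z_0$, so the bound holds for all nonzero $z_0\in V_2\cK$. Put $z_0=V_2x$, integrate over $x$, and use $\nu_\cK\le\nu_\cL$. We obtain
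\[
\hat V_2\Gamma[f_2]\hat V_2^*\le(2n)^{2d}\kappa_n^n\,\Gamma[f].
\]
For any $\gamma>0$, the inequalities $\hat V_2\Gamma[f_2]\hat V_2^*\le\gamma\Gamma[f]$ and $\hat V_2^*\Gamma[f]^{-1}\hat V_2\le\gamma\Gamma[f_2]^{-1}$ are equivalent, since both say that $\|\Gamma[f]^{-1/2}\hat V_2\Gamma[f_2]^{1/2}\|^2\le\gamma$. Thus \eqref{eq:key} holds with
\[
\gamma_n:=\max\big\{c_0(n+1)^d,\ (2n)^{2d}\kappa_n^n\big\}=e^{o(n)} .
\]

Finally, suppose that $\N_2(\rho)\ge\mu I$ for all states. For $z_0,z$ as in the definition of $\kappa_n$, we have $\omega_{z_0}\ge\mu I/4$ and $\|\omega_z-\omega_{z_0}\|\le(\|z\|+\|z_0\|)\|z-z_0\|\le1/n$. Hence $\omega_z\le(1+\frac4{\mu n})\omega_{z_0}$. Now (G1) and (G2) give $\kappa_n^n\le e^{4/\mu}$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Denote the two infima in the theorem by $J^{\rI}$ and $J^{\rII}$. It suffices to prove \eqref{eq:finite} and its refinement with $J^X$ in place of $E^X(r)$.

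\textbf{Upper bounds.} For a test $T$ on $n$ copies, define
\[
h_T(\omega):=\max\big\{(\tr T\omega^{\ten n})^{1/n},\ e^{-r}\tr\omega\big\}.
\]
Conditions (G1) and (G2) are clear. Condition (G3) holds because $\tr T(ZZ^*)^{\ten n}=\|T^{1/2}Z^{\ten n}\|_2^2$ and $\tr ZZ^*=\|Z\|_2^2$. Write $a(\rho)=\tr T\N_1(\rho)^{\ten n}$ and $b(\sigma)=\tr T\N_2(\sigma)^{\ten n}$. Then
\begin{align}\label{eq:hT}
nJ_r(h_T;\rho,\sigma)\le\log\frac{\max\{1,e^{nr}b(\sigma)\}}{a(\rho)} .
\end{align}
For a test attaining $\bar P_n^{\rII}(r)$, this gives $nJ^{\rII}\le-\log\bar P_n^{\rII}(r)$.

In Setting I, put $P=\bar P_n^{\rI}(r)$. Every mixture $R$ of i.i.d.\ states admits a test with
\[
\tr(T\N_1^n(R))-\tfrac P2e^{nr}\tr(T\N_2^n(R))\ge\tfrac P2 .
\]
The left side is bilinear, and $R$ and $T$ range over compact convex sets. By the minimax theorem, one test $T$ satisfies the inequality for all such $R$. Thus $a(\rho)\ge\frac P2(1+e^{nr}b(\rho))$ for every $\rho$, and \eqref{eq:hT} gives $nJ^{\rI}\le\log(2/P)$.

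\textbf{Lower bounds.} Fix $h\in\cG$, and take $T_n$ and $\gamma_n$ from Lemma~\ref{lem:lift}.

In Setting I, let $J=\max_\rho J_r(h;\rho,\rho)$. For all states $\rho$,
\begin{align}\label{eq:hJ}
h(\N_1(\rho))\ge e^{-J},\qquad h(\N_2(\rho))\le e^{J-r}h(\N_1(\rho)).
\end{align}
Let $R$ be any input, and put $a=\tr(T_n\N_1^n(R))$ and $b=\tr(T_n\N_2^n(R))$. Parts (a) and (c) of the lemma give $a\ge\gamma_n^{-1}e^{-nJ}$ and $b\le\gamma_n^2e^{n(J-r)}a$. Bob knows $b$, so he can use the test $T_n/\max\{1,e^{nr}b\}$. Its type II error is at most $e^{-nr}$, and its success probability is at least $\gamma_n^{-2}e^{-nJ}$.

In Setting II, let $J=\max_{\rho,\sigma}J_r(h;\rho,\sigma)$ and $t=\max_\sigma h(\N_2(\sigma))$. By parts (a) and (b), the test $\gamma_n^{-1}e^{-n[r+\log t]_+}T_n$ has type II error at most $e^{-nr}$ and success probability at least $\gamma_n^{-2}e^{-nJ}$ on all inputs.

In both settings $\limsup_n-\frac1n\log P_n^X(r)\le J$. Taking the infimum over $h$ proves \eqref{eq:finite}. Under the full-rank assumption, the bound $\gamma_n^2\le(n+1)^c$ does not depend on $h$, so the infimum can be taken at fixed $n$.
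\end{proof}

\subsection{Proof of Theorem~\ref{thm:renyi}: R\'enyi formulas}

Fix a block length $m$ and put $\beta=e^{-mr}$. We use the convention $G^0=I$ for all $G\ge0$. The proof passes through the conditions
\begin{align}\label{eq:cert}
\N_1^{m*}(G_u^{\,u})\ge qF,\qquad\N_2^{m*}(G_u)\le\beta F,
\end{align}
where $q>0$, the operator $F\ge I$ acts on $\cH_A^{\ten m}$, the operators $G_u\ge0$ act on $\cH_B^{\ten m}$, and $G_u^{\,u}$ is the $u$-th power of $G_u$.

We first build a test from these conditions. Bob measures the blocks one after another and chooses the order $u$ from the outcomes seen so far. Blockwise measurement against an adversary appears in \cite{BHLP}. Steering a running sum by a potential is an idea from the theory of approachability \cite{Bla,CL}.

\begin{lemma}\label{lem:seq}
Let $K\ge1$ and $U_K=\{0,\frac1K,\dots,\frac{K-1}K\}$. Suppose that \eqref{eq:cert} holds for all $u\in U_K$ with the same $q$ and $F$. Then
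\[
E^{\rI}(r)\le\frac1m\log\frac2q+\frac rK .
\]
If $F=I$, the same bound holds for $E^{\rII}(r)$.
\end{lemma}

\begin{proof}
Replace $G_u$ by $G_u+\beta I$. Then $G_u\ge\beta I$, the first inequality in \eqref{eq:cert} remains true, and $\N_2^{m*}(G_u)\le2\beta F$. Let $G_u=\sum_ss\,\Pi_{u,s}$ be the spectral decomposition, and let $\ell$ be the largest value of $|\log s|$ over all $u$ and all eigenvalues $s$.

Fix a number $k$ of blocks, and define
\[
\tau(L):=\big(1+e^{-L/\sqrt k}\big)^{-\sqrt k},\qquad L\in\mathbb R .
\]
Then $0<\tau(L)\le\min\{1,e^L\}$. The derivative $y(L)=(\log\tau)'(L)=(1+e^{L/\sqrt k})^{-1}$ lies in $(0,1)$, and $(\log\tau)''\ge-1/(4\sqrt k)$. Let $u(L)=\lfloor Ky(L)\rfloor/K\in U_K$. Every eigenvalue satisfies $s\ge\beta$, so $(y(L)-u(L))\log s\ge K^{-1}\log\beta$. Taylor's formula therefore gives
\begin{align}\label{eq:taylor}
\tau(L+\log s)\ge\zeta\,\tau(L)\,s^{u(L)},\qquad\zeta:=\beta^{1/K}e^{-\ell^2/(8\sqrt k)} .
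\end{align}

Define tests $T_j(L)$ on $j$ blocks recursively by
\[
T_0(L):=\tau(L),\qquad T_{j+1}(L):=\sum_s\Pi_{u(L),s}\ten T_j(L+\log s).
\]
We claim that, for all $j$ and $L$,
\begin{align}\label{eq:induct}
\N_1^{jm*}(T_j(L))\ge(\zeta q)^j\tau(L)F^{\ten j},\qquad
\N_2^{jm*}(T_j(L))\le(2\beta)^je^LF^{\ten j}.
\end{align}
This is clear for $j=0$. Assume it for $j$, and write $u=u(L)$. The operators $\N_i^{m*}(\Pi_{u,s})$ are positive, so \eqref{eq:taylor} gives
\begin{align*}
\N_1^{(j+1)m*}(T_{j+1}(L))&\ge(\zeta q)^j\sum_s\tau(L+\log s)\,\N_1^{m*}(\Pi_{u,s})\ten F^{\ten j}
\ge(\zeta q)^j\zeta\,\tau(L)\,\N_1^{m*}(G_u^{\,u})\ten F^{\ten j},\\
\N_2^{(j+1)m*}(T_{j+1}(L))&\le(2\beta)^je^L\,\N_2^{m*}(G_u)\ten F^{\ten j}.
\end{align*}
The bounds on $G_u$ now prove \eqref{eq:induct} for $j+1$.

On an input $R$ to $km$ channel uses, Bob divides $T_k(0)$ by the number $2^k\tr(RF^{\ten k})\ge1$. By \eqref{eq:induct}, the resulting test has type II error at most $\beta^k$ and success probability at least
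\[
\tau(0)(\zeta q/2)^k=(q/2)^k\beta^{k/K}e^{-\sqrt k(\log2+\ell^2/8)} .
\]
The exponents exist by Theorem~\ref{thm:single}, so letting $k\to\infty$ proves the bound. If $F=I$, the test does not depend on $R$ and is allowed in Setting II.
\end{proof}

Next we derive \eqref{eq:cert} from R\'enyi bounds. The argument combines pinching \cite{Hay02} with the variational form of measured R\'enyi divergences \cite{BFT}. Put $v_m=(m+1)^{d_B^2}$.

\begin{lemma}\label{lem:dual}
Let $w>0$.
\begin{itemize}
\item[(a)] Let $u\in[0,1)$. Suppose that $\beta^u\|\N_1^m(R)\|_{u,\N_2^m(S)}\ge w$ for all states $R,S$. Then some $G_u$ satisfies \eqref{eq:cert} with $F=I$ and $q=w/(3v_m)$.
\item[(b)] Let $U\subset[0,1)$ be finite and nonempty. Suppose that $\sum_{u\in U}\beta^u\|\N_1^m(R_u)\|_{u,\N_2^m(\bar R)}\ge w$ for all families $R_u\ge0$ whose sum $\bar R$ is a state. Then there are $F\ge I$ and $(G_u)_{u\in U}$ satisfying \eqref{eq:cert} with $q=w/(3|U|v_m)$.
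\end{itemize}
\end{lemma}

\begin{proof}
We begin with a claim. Let $\rho\ge0$ and a state $\sigma$ on $\cH_B^{\ten m}$ be invariant, with $\beta^u\|\rho\|_{u,\sigma}\ge w'$ for some $w'>0$. Then there is an invariant $G\ge0$ with
\begin{align}\label{eq:pinch}
\tr(\sigma G)\le\beta,\qquad\tr(\rho\,G^u)\ge w'/v_m .
\end{align}
If $u=0$, take $G=0$. If $u>0$ and $\operatorname{supp}\rho\not\subseteq\operatorname{supp}\sigma$, take a large multiple of the projection onto $\ker\sigma$. Otherwise, let $\hat\rho=\sum_\Pi\Pi\rho\Pi$, summed over the spectral projections of $\sigma$. These projections are linearly independent, and the space of invariant operators has dimension at most $v_m$. The pinching inequality thus gives $\rho\le v_m\hat\rho$. Put $Q=\tr(\hat\rho^\alpha\sigma^{1-\alpha})$ and $G=\beta Q^{-1}(\hat\rho\sigma^{-1})^\alpha$. Then $\tr(\sigma G)=\beta$. Since $G$ commutes with $\sigma$,
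\[
\tr(\rho\,G^u)=\tr(\hat\rho\,G^u)=\beta^uQ^{1/\alpha}=\beta^u\|\hat\rho\|_{u,\sigma}\ge\beta^u\|\rho\|_{u,\sigma}/v_m .
\]
This proves the claim.

(a) For invariant $R,S,G$, consider
\[
\Phi=\tr(\N_1^m(R)G^u)-(q/\beta)\tr(\N_2^m(S)G).
\]
It is affine in $(R,S)$, which ranges over a compact convex set. It is continuous and concave in $G$, because $t\mapsto t^u$ is operator concave. By \eqref{eq:pinch}, $\sup_G\Phi\ge2q$ for all $R,S$. Sion's minimax theorem yields one $G$ with $\Phi\ge q$ for all invariant $R,S$. Hence $a\ge q(1+b/\beta)$, where $a$ is the least eigenvalue of $\N_1^{m*}(G^u)$ and $b$ is the largest eigenvalue of $\N_2^{m*}(G)$. Take $G_u=tG$ with $t=\beta/(\beta+b)\le1$. Then $tb\le\beta$ and $t^ua\ge ta\ge q$.

(b) For invariant families $(R_u)$ and $(G_u)$, consider
\[
\Phi=\sum_{u\in U}\Big(\tr(\N_1^m(R_u)G_u^{\,u})-(q/\beta)\tr(\N_2^m(\bar R)G_u)\Big).
\]
Given $(R_u)$, some term in the hypothesis is at least $w/|U|$. Choose the corresponding $G_u$ by \eqref{eq:pinch} and set the others to zero. This gives $\Phi\ge2q$. As in (a), one family $(G_u)$ then satisfies $\Phi\ge q$ for all invariant $(R_u)$. Taking families with only one nonzero member, we obtain, for every $u\in U$,
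\[
\N_1^{m*}(G_u^{\,u})\ge qF,\qquad\text{where }F:=I+\beta^{-1}\sum_{u'\in U}\N_2^{m*}(G_{u'}).
\]
Clearly $F\ge I$ and $\N_2^{m*}(G_u)\le\beta F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
\textbf{Setting I.} Let Alice send the average $\bar R$ of an ensemble $\{p_j,R_j\}$. Apply \eqref{eq:dp} to each pair $\N_1^n(R_j)$, $\N_2^n(\bar R)$, optimize $u$ separately for each $j$, and average over $j$. This gives $P_n^{\rI}(r)\le e^{-\chi_n(r)}$, so $\limsup_n\chi_n(r)/n\le E^{\rI}(r)$.

Conversely, note that $\chi_m(r)\le mr$ is finite. The nonzero members of a family $(R_u)_{u\in U_K}$ form an ensemble with weights $\tr R_u$. By \eqref{eq:anti} and \eqref{eq:chi}, the hypothesis of Lemma~\ref{lem:dual}(b) holds with $U=U_K$ and $w=e^{-\chi_m(r)}$. Lemma~\ref{lem:seq} with $K=m$ gives
\[
E^{\rI}(r)\le\frac{\chi_m(r)+\log(6mv_m)+r}{m}.
\]
Hence $E^{\rI}(r)\le\liminf_m\chi_m(r)/m$.

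\textbf{Setting II.} Put $\psi(0)=0$ and $\psi(u)=u\big(r-\tD^{\inf,\infty}_{1/(1-u)}\big)$ for $0<u<1$. We must show that $E^{\rII}(r)=\sup_u\psi(u)$. Applying \eqref{eq:dp} to all pairs $\N_1^n(R)$, $\N_2^n(S)$ and letting $n\to\infty$ gives $E^{\rII}(r)\ge\psi(u)$ for every $u$.

Conversely, the limit in \eqref{eq:reg} is an infimum, so
\begin{align}\label{eq:psi}
e^{-mru}\|\N_1^m(R)\|_{u,\N_2^m(S)}\ge e^{-m\psi(u)}\qquad\text{for all }m,R,S .
\end{align}
Thus Lemma~\ref{lem:dual}(a) applies to every $u$ with $w=e^{-m\sup\psi}$. Lemma~\ref{lem:seq} gives
\[
E^{\rII}(r)\le\sup_u\psi(u)+\frac{\log(6v_m)}m+\frac rK .
\]
Let $m,K\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}: the value of being informed}

\begin{proof}[Proof of part (i)]
By Theorem~\ref{thm:single}, $0\le E^{\rI}(r)\le E^{\rII}(r)$. The choice $h=\tr$ has $J_r=r$, so in the formula for $E^{\rI}(r)$ we may restrict to functions $h$ with $J:=\max_\rho J_r(h;\rho,\rho)\le r$. For such $h$, \eqref{eq:hJ} and (G1) give
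\[
h(\N_1(\rho))\ge e^{-J},\qquad h(\N_2(\sigma))\le e^{-(r-J)}\qquad\text{for all states }\rho,\sigma .
\]
Therefore $E^{\rII}(r-J)\le J$. Letting $J\downarrow E^{\rI}(r)$ proves the first inequality. Since $E^{\rII}$ is $1$-Lipschitz,
\[
E^{\rII}(r)\le E^{\rII}\big(r-E^{\rI}(r)\big)+E^{\rI}(r)\le2E^{\rI}(r).
\]
By Theorem~\ref{thm:renyi}, $E^{\rII}(r)>0$ exactly when $r>\inf_{\alpha>1}\tD_\alpha^{\inf,\infty}$. Exchanging the infima over $\alpha$, $n$ and $(R,S)$ shows that this threshold is $D^{\inf,\infty}(\N_1\|\N_2)$.
\end{proof}

\begin{proof}[Proof of part (ii)]
If $\underline E(r)=E^{\rII}(r)$, then \eqref{eq:naive} gives $E^{\rI}(r)=E^{\rII}(r)$. Now write $E=E^{\rII}(r)$ and suppose that $\theta:=E-\underline E(r)>0$. Note that $\theta\le E$. We show that $E^{\rI}(r)<E$ by using Bob's information on a small fraction of the channel uses.

\textbf{Step 1: orders far from the optimal one have slack.} Let $u_*$ be the derivative of $E^{\rII}$ at $r$. By convexity, $0<E/r\le u_*\le1$. Fix $0<\delta<\min\{u_*,\theta/(8r)\}$. Call $u\in[0,1)$ \emph{near} if $|u-u_*|\le\delta$, and \emph{far} otherwise. By Theorem~\ref{thm:renyi} and differentiability, there is $s_0\in(0,r)$ such that, for $s=\pm s_0$ and all $u$,
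\[
\psi(u)+us\le E^{\rII}(r+s)\le E+u_*s+\delta s_0/2 .
\]
Give $s$ the sign of $u-u_*$, and put $\Delta=\delta s_0/2$. We conclude that
\begin{align}\label{eq:slack}
\psi(u)\le E\ \text{ for near }u,\qquad\psi(u)\le E-\Delta\ \text{ for far }u .
\end{align}

\textbf{Step 2: an informed block gains at the near orders.} Put $u_1=u_*-\delta\in(0,1)$ and $\beta=e^{-mr}$. By the definition of $\underline E$, Lemma~\ref{lem:dual}(b) applies with $U=\{u_1\}$ and $w=e^{-m(E-\theta)}$. It gives $F\ge I$ and $G_{u_1}$. Let $G=(G_{u_1}+\beta I)/2$, so that $G\ge\beta I/2$ and $\N_2^{m*}(G)\le\beta F$. A near $u$ satisfies $0\le u-u_1\le2\delta$, and hence
\[
G^u\ge\tfrac12(\beta/2)^{2\delta}G_{u_1}^{\,u_1}.
\]
We have $\beta^{2\delta}\ge e^{-m\theta/4}$, and $v_m$ is polynomial in $m$. So we can fix $m$ large enough that
\begin{align}\label{eq:near}
\N_1^{m*}(G^u)\ge e^{-m(E-\theta/2)}F\qquad\text{for all near }u .
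\end{align}
For every $u\in[0,1)$ we also have $G^u\ge\beta I/2$. Choose an integer $j\ge1$ with $e^{j\Delta}\ge2\|F\|/\beta$. Then
\begin{align}\label{eq:far}
\N_1^{m*}(G^u)\ge e^{-j\Delta}F\qquad\text{for all }u\in[0,1).
\end{align}

\textbf{Step 3: combining the blocks.} Let $l\ge1$. By \eqref{eq:psi} and \eqref{eq:slack}, Lemma~\ref{lem:dual}(a) applies at block length $lj$, with $w=e^{-ljE}$ for near $u$ and $w=e^{-lj(E-\Delta)}$ for far $u$. Let $G'_u$ be the resulting operators. At block length $l(m+j)$, the operators $G^{\ten l}\ten G_u'$ satisfy \eqref{eq:cert} for every $u\in[0,1)$, with $F^{\ten l}\ten I$ in place of $F$ and
\[
q=\frac1{3v_{lj}}\exp\Big(-l\big[(m+j)E-m\theta/2\big]\Big).
\]
For near $u$, this follows from \eqref{eq:near}. For far $u$, it follows from \eqref{eq:far} and $jE\le(m+j)E-m\theta/2$. Apply Lemma~\ref{lem:seq} and let $K,l\to\infty$. This gives
\[
E^{\rI}(r)\le E-\frac{m\theta}{2(m+j)}<E. \qedhere
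\]
\end{proof}

\section{Strong Converse Exponents for CQ Channels}\label{sec:CQ}

Let $W_i:x\mapsto\rho_{i,x}$, $i=1,2$, be CQ channels on a finite alphabet $\mathcal X$. Alice draws an input string from an arbitrary distribution on $\mathcal X^n$. Bob may know nothing, the distribution, or the string itself. The first two cases are Settings II and I for the channels $\N_i(\sigma)=\sum_x\langle x|\sigma|x\rangle\rho_{i,x}$. As in \cite{HCG}, the third case is described by
\[
\widetilde\N_i(\sigma)=\sum_x\langle x|\sigma|x\rangle\,\ketbra x\ten\rho_{i,x}.
\]

\begin{cor}
For the channels $\widetilde\N_1,\widetilde\N_2$ and every $r\ge0$,
\[
E^{\rI}(r)=E^{\rII}(r)=\max_{x\in\mathcal X}H_r^*(\rho_{1,x}\|\rho_{2,x}).
\]
\end{cor}

\begin{proof}
Let $p,p'$ be the diagonals of $R,S$, and let $\alpha>1$. Whenever the left side below is finite,
\[
e^{(\alpha-1)\tD_\alpha(\widetilde\N_1^n(R)\|\widetilde\N_2^n(S))}
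=\sum_{\vec x:\,p(\vec x)>0}p(\vec x)^\alpha p'(\vec x)^{1-\alpha}\prod_{k=1}^ne^{(\alpha-1)\tD_\alpha(\rho_{1,x_k}\|\rho_{2,x_k})}.
\]
Since $\sum_{\vec x}p(\vec x)^\alpha p'(\vec x)^{1-\alpha}\ge1$, the divergence is at least $n\min_x\tD_\alpha(\rho_{1,x}\|\rho_{2,x})$. Equality holds for $R=S=\ketbra x^{\ten n}$ with a minimizing $x$. Both quantities in \eqref{eq:reg} therefore equal $\min_x\tD_\alpha(\rho_{1,x}\|\rho_{2,x})$. The claim follows from Theorem~\ref{thm:renyi} and $\underline E\le E^{\rI}\le E^{\rII}$.
\end{proof}

The three levels of knowledge can give three different exponents. For the CQ channels underlying Example~\ref{ex:qubit} and $0<r<2\log2$, the exponent is $r$ if Bob knows nothing, $r/2$ if he knows the distribution, and $[r-\log2]_+$ if he knows the string.

\section{Discussions}\label{sec:disc}

\emph{Small errors.} There is no separation when both errors decay exponentially. Let $\beta_\varepsilon^{\rI}$ and $\beta_\varepsilon^{\rII}$ be the optimal type II errors for $n$ uses when the type I error is at most $\varepsilon\in(0,\frac12)$. If $b>\beta_\varepsilon^{\rI}$, every input $R$ admits a test with
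\[
\varepsilon^{-1}\tr((I-T)\N_1^n(R))+b^{-1}\tr(T\N_2^n(R))\le2 .
\]
By the minimax theorem, one test works for all $R$. Hence $\frac12\beta_{2\varepsilon}^{\rII}\le\beta_\varepsilon^{\rI}\le\beta_\varepsilon^{\rII}$, and the two settings achieve the same pairs of positive error exponents. This is a dual form of the mixing argument in \cite{HCG,FCCGH}. In that argument, Alice adds a second input $S$ with a small weight in order to raise the type II error. In the strong converse regime, $S$ can also contribute to Bob's success probability, so its weight may have to be exponentially small. The shift of the rate in Theorem~\ref{thm:compare}(i) reflects this cost.

\emph{Two statements in \cite{HCG}.} Our proofs use no result of \cite{HCG}, and they show that two statements in its January 2026 version need qualification.

First, that paper asserts that $\lim_n\frac1n\inf_RD(\N_1^n(R)\|\N_2^n(R))=D^{\inf,\infty}(\N_1\|\N_2)$ for all channels. In Example~\ref{ex:shift}, the left side is infinite and the right side is zero. The proof in \cite{HCG} needs $D(\N_1(\sigma)\|\N_2(\sigma))$ to be finite for the added input $\sigma$. The equality of the two operational Stein exponents is unaffected.

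Second, \eqref{eq:finite} shows that $\bar P_n^{\rII}(r)\to0$ for $r>D^{\inf,\infty}(\N_1\|\N_2)$. The non-informed Stein exponent for i.i.d.\ inputs is therefore at most $D^{\inf,\infty}(\N_1\|\N_2)$. The unregularized value $\inf_{\rho,\sigma}D(\N_1(\rho)\|\N_2(\sigma))$ stated in \cite{HCG} can hold only when it equals its regularization. The later paper \cite{FCCGH} also gives a regularized expression for this case.

\emph{Open questions.} The formulas of Theorem~\ref{thm:single} optimize over a space of functions, and we do not claim a finite-dimensional formula. We do not know whether the logarithmic remainder in \eqref{eq:finite} holds when $\N_2$ has singular outputs, or whether Theorem~\ref{thm:compare}(ii) holds at the corners of $E^{\rII}$. The strong converse exponents of the games in \cite{FCCGH}, where Bob also supplies an input, are not treated here.

\end{document}
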